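\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Fn}{\mathsf{F}_n}
\newcommand{\TK}{\mathsf{T}(\mathsf{KDL}_n)}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Con}{\mathtt{C}}
\newcommand{\ax}[1]{\mathsf{#1}}

\begin{document}
\title{Completeness and Decidability by Grounding for a Dynamic
Term-Modal Logic of Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Occhipinti Liberman and Rendsvig encode knowledge, diffusion and learning
in social networks in dynamic term-modal logic. Their main theorem says
that the resulting system $\Fn$ is sound, strongly complete and decidable
for networks of $n$ named agents. We give a short proof that imports no
term-modal metatheory. The axioms for names eliminate all quantifiers, and
one propositional construction then gives both strong completeness and,
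for effectively given action models, decidability. We take the underlying
calculus to include replacement of equivalents, as well as substitution of
identicals in atoms and modal indices. We also show that the theorem fails
if these substitution axioms are left out.
\end{abstract}

\section{Introduction}

Logics for social networks describe how agents are influenced by their
neighbors and what they learn by watching them. The logic of
\emph{Knowledge, Diffusion and Learning} ($\mathsf{KDL}$, \cite{CHP})
covers both processes, but was introduced with a complete proof system for
a fragment only. Occhipinti Liberman and Rendsvig \cite{LR} translate it
into \emph{dynamic term-modal logic} ($\mathsf{DTML}$, \cite{ALR}). Their
Theorem~1 states that a $\mathsf{DTML}$ system $\Fn$ is sound, strongly
complete and decidable for the images of the $n$-agent $\mathsf{KDL}$
models.

The only argument for this theorem known to us is the sketch in \cite{LR}.
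It rests on three general results of \cite{ALR}: a canonical model theorem
for first-order term-modal logics, a decidability theorem for finite agent
sets, and a reduction theorem for action models. The aim of this paper is
to do without them. In $\Fn$, a universal quantifier is provably a
conjunction over $n$ names. So the names can themselves serve as the
agents of a model, and ordinary maximal consistent sets supply its worlds.
No witnesses have to be added or carried from world to world, and the
Barcan formula is never used. The same construction, applied to a finite
set of formulas, gives decidability. The only result assumed is
Lindenbaum's lemma.

One point about the statement needs care. In \cite{LR}, $\Fn$ is defined
as an extension of ``term-modal $\mathsf{S5}$'' by reduction axioms and
four network axioms, and only the last four are displayed. Sawasaki
\cite{Saw} has since shown that the static calculus of \cite{ALR} is
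incomplete, as it does not allow substitution of identicals for constants.
We therefore write the system out in full, with the usual replacement rule
and two substitution axioms. These axioms are valid in all term-modal
models, so any calculus for which the theorem is true must prove them.

Sec.~\ref{sec:setting} reviews related work and fixes the models, language
and logic. Sec.~\ref{sec:proof} proves the theorem and then shows that the
substitution axioms cannot be dropped. Sec.~\ref{sec:final} comments on two
variants of the setting.

\section{Models, Language and Logic for Named Networks}\label{sec:setting}

Two lines of earlier work are relevant. The first concerns networks with a
fixed finite set of agents. Baltag et al.~\cite{BCRS} describe these
propositionally and axiomatize threshold dynamics by reduction axioms. Li
and Yan \cite{LY} use bijective naming and grounding equivalences to prove
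strong completeness for a static hybrid network logic. The second line
concerns term-modal logics with arbitrary domains and non-rigid names
\cite{ALR,WS}, where completeness proofs must provide witnesses.

Our proof moves $\Fn$ from the second line to the first, using familiar
tools. Expanding quantifiers over a finite named domain is folklore.
Eliminating action modalities from the inside out is standard in dynamic
epistemic logic \cite{BEK,WC}. The model of Sec.~\ref{sec:model} is the
usual canonical model of multi-agent $\mathsf{S5}$, filtered through a set
of formulas \cite{BRV,HM}.

\subsection{Term-Modal Images of \textsf{KDL} Models}

Fix $n\geq1$.\footnote{For $n=0$ there are no models and the axiom
$\ax{Named}_0$ is contradictory, so there is nothing to prove.} The
signature has countably infinitely many variables $x,y,\dots$ (the nominals
of $\mathsf{KDL}$), constants $\Con=\{c_1,\dots,c_n\}$, a countable
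non-empty set of unary predicates $P$ (the feature propositions), and a
binary predicate $N$. Throughout, $b,c$ are constants and $s,t$ are terms,
i.e., variables or constants.

\begin{definition}
The \textbf{static formulas} are given by
\[
\varphi ::= P(t)\mid N(s,t)\mid s\doteq t\mid\neg\varphi\mid
\varphi\wedge\varphi\mid K_t\varphi\mid\forall x\varphi .
\]
The first three kinds are \textbf{atoms}. A static formula is
\textbf{basic} if it has no quantifiers, and \textbf{ground} if it has no
variables at all.
\end{definition}

The other connectives and $\exists$ are abbreviations, with $\top$ short
for $c_1\doteq c_1$. We write $\varphi(x\mapsto t)$ for the substitution of
$t$ for the free occurrences of $x$, including those in modal indices.

A \textbf{model} $M=(A,W,\sim,I)$ has non-empty sets $A$ of agents and $W$
of worlds, an equivalence relation $\sim_a$ on $W$ for each $a\in A$, and
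interpretations $I(c,w)\in A$, $I(P,w)\subseteq A$ and
$I(N,w)\subseteq A\times A$. Under a valuation $g$ of the variables in $A$,
$x$ denotes $g(x)$ and $c$ denotes $I(c,w)$ at $w$. Atoms, connectives and
quantifiers are evaluated at $w$ as in first-order logic, and
\[
M,w\vDash_g K_t\varphi\quad\text{iff}\quad M,v\vDash_g\varphi
\text{ for all }v\sim_a w,\text{ where $t$ denotes $a$ at $w$.}
\]

\begin{definition}
$\TK$ is the class of models such that, for all $w,v\in W$ and $a\in A$:
\begin{description}
\item[(M1)] $c\mapsto I(c,w)$ is a bijection from $\Con$ to $A$;
\item[(M2)] if $w\sim_a v$, then $I(c,w)=I(c,v)$ for all $c\in\Con$;
\item[(M3)] $I(N,w)$ is irreflexive and symmetric;
\item[(M4)] if $w\sim_a v$, then $a$ has the same $N$-neighbors at $w$ and
at $v$.
\end{description}
\end{definition}

This spells out the class of images in \cite{LR}: (M3) and (M4) come from
the $\mathsf{KDL}$ model, while (M1) and (M2) describe the names it is
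given. Validity always refers to this class. We write $\Gamma\vDash\varphi$
if $\varphi$ holds at every $(M,w,g)$ with $M\in\TK$ at which all of
$\Gamma$ holds.

\subsection{Dynamics: Transformations and Learning Updates}

Each dynamic transformation $d$ and learning update $\ell$ of
$\mathsf{KDL}$ is represented in \cite{LR} by an \textbf{action model}
$(E,Q,\pre,\post)$, consisting of events, edge-conditions, preconditions
and postconditions. Only the following facts about them matter here.
\begin{itemize}
\item $\Delta^d$ has one event $e$, with $\pre(e)=Q(e,e)=\top$. The map
$\post(e)$ assigns a formula to each atom $P(c)$ and fixes the other ground
atoms.
\item $\Delta^\ell$ is determined by finite sets of formulas $G_c$,
$c\in\Con$, namely the translated members of $\ell$ as said of $c$. Its
events are the maps $e:\bigcup_c G_c\to\{0,1\}$. The precondition $\pre(e)$
conjoins the formulas that $e$ maps to $1$ and the negations of the others.
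Each $\post(e)$ is the identity, and
\[
Q(e,f)=\bigwedge\{\neg N(x^\star,c): e\text{ and }f\text{ differ on }G_c\}.
\]
\end{itemize}

\begin{definition}
The language $\mathcal{L}$ adds the clause $[\Delta,e]\varphi$ to the
static grammar, where $\Delta$ is some $\Delta^d$ or $\Delta^\ell$ and $e$
is one of its events.
\end{definition}

These are the modalities for which \cite{LR} gives $\Fn$ reduction axioms.
The pre- and postconditions of $\Delta$, its \textbf{conditions} for short,
are previously constructed formulas of $\mathcal{L}$. In inductions they
count as constituents of $[\Delta,e]\varphi$. Since $d$ and $\ell$ may
mention nominals, we allow conditions to have free variables. These are
then free in $\Delta$ and subject to substitution, whereas $x^\star$ is
bound in $Q$. An action model is \textbf{effectively given} if it comes
with an algorithm for each $\post(e)$, and the same holds of the action
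models in its conditions.

\begin{definition}
For $M\in\TK$ and a valuation $g$, the \textbf{product update}
$M\otimes_g\Delta$ has the agents of $M$, and its worlds are the pairs
$(w,e)$ with $M,w\vDash_g\pre(e)$. The constants and $N$ are interpreted at
$(w,e)$ as at $w$, and
\begin{align*}
&I'(P,(w,e))=\{I(c,w): c\in\Con,\ M,w\vDash_g\post(e)(P(c))\},\\
&(w,e)\sim'_a(v,f)\ \text{ iff }\ w\sim_a v\text{ and }
M,w\vDash_{g[x^\star\mapsto a]}Q(e,f).
\end{align*}
Let $M,w\vDash_g[\Delta,e]\varphi$ iff $M,w\vDash_g\pre(e)$ implies
$M\otimes_g\Delta,(w,e)\vDash_g\varphi$.
\end{definition}

By (M1), this agrees with the product update of \cite{LR}. To state the
axiom for atoms uniformly, we write $\post(e)(P(x))$ for
$\bigvee_c(x\doteq c\wedge\post(e)(P(c)))$, and let
$\post(e)(\alpha)=\alpha$ for all other non-ground atoms $\alpha$.

\subsection{The Logic $\Fn$}

\begin{definition}\label{def:logic}
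$\Fn$ is generated by the $\mathcal{L}$-instances of the following axioms
and rules, where $\alpha$ is an atom and substitutions do not capture
variables.
\end{definition}

\noindent\textbf{Term-modal $\mathsf{S5}$.} All tautologies, modus ponens,
and:
\[
\begin{array}{l@{\quad}l}
\ax{UE} & \forall x\varphi\to\varphi(x\mapsto y)\\
\ax{UG} & \text{from }\varphi\to\psi\text{ infer }\varphi\to\forall x\psi,
  \text{ if $x$ is not free in $\varphi$}\\
\ax{Id} & t\doteq t\qquad\exists x(x\doteq c)\\
\ax{Sub} & s\doteq t\to(\alpha(x\mapsto s)\leftrightarrow\alpha(x\mapsto t))
  \qquad s\doteq t\to(K_s\varphi\leftrightarrow K_t\varphi)\\
\ax{K} & K_t(\varphi\to\psi)\to(K_t\varphi\to K_t\psi)\\
\ax{Nec} & \text{from }\varphi\text{ infer }K_t\varphi\\
\ax{T},\ax{4},\ax{5} & K_x\varphi\to\varphi\qquad
  K_x\varphi\to K_xK_x\varphi\qquad
  \neg K_x\varphi\to K_x\neg K_x\varphi\\
\ax{PS} & x\doteq y\to(\varphi(z\mapsto x)\to\varphi(z\mapsto y))\\
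\ax{BF} & \forall xK_t\varphi\to K_t\forall x\varphi,
  \text{ if $t$ is not $x$}\\
\ax{KNI} & x\not\doteq y\to K_t(x\not\doteq y)
\end{array}
\]
\textbf{Network axioms.}
\[
\begin{array}{l@{\quad}l}
\ax{Named}_n & \exists x_1\dots\exists x_n\bigl(
  \bigwedge_{i\neq j}x_i\not\doteq x_j\wedge
  \forall y\bigvee_i y\doteq x_i\\
 & \phantom{\exists x_1\dots\exists x_n\bigl(}
  {}\wedge\bigwedge_{i\neq j}c_i\not\doteq c_j\wedge
  \bigwedge_i x_i\doteq c_i\bigr)\\
\ax{Rig}_n & \bigwedge_c\forall x(c\doteq x\to\forall yK_y(c\doteq x))\\
\ax{Neigh} & \forall x\forall y(\neg N(x,x)\wedge
  (N(x,y)\leftrightarrow N(y,x)))\\
\ax{KnowNeigh} & \forall x\forall y(N(x,y)\leftrightarrow K_xN(x,y))
\end{array}
\]
\textbf{Reduction axioms and replacement.}
\[
\begin{array}{l@{\quad}l}
\ax{R1} & [\Delta,e]\alpha\leftrightarrow(\pre(e)\to\post(e)(\alpha))\\
\ax{R2} & [\Delta,e]\neg\varphi\leftrightarrow
  (\pre(e)\to\neg[\Delta,e]\varphi)\\
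\ax{R3} & [\Delta,e](\varphi\wedge\psi)\leftrightarrow
  ([\Delta,e]\varphi\wedge[\Delta,e]\psi)\\
\ax{R4} & [\Delta,e]K_t\varphi\leftrightarrow\bigl(\pre(e)\to
  \bigwedge_{f\in E}(Q(e,f)(x^\star\mapsto t)\to
  K_t[\Delta,f]\varphi)\bigr)\\
\ax{R5} & [\Delta,e]\forall x\varphi\leftrightarrow
  (\pre(e)\to\forall x[\Delta,e]\varphi),
  \text{ if $x$ is not free in $\Delta$}\\
\ax{RE} & \text{from }\varphi\leftrightarrow\psi\text{ infer }
  [\Delta,e]\varphi\leftrightarrow[\Delta,e]\psi
\end{array}
\]

We write $\vdash\varphi$ for theoremhood, and $\Gamma\vdash\varphi$ if
$\vdash\bigwedge\Gamma_0\to\varphi$ for some finite
$\Gamma_0\subseteq\Gamma$. By Lindenbaum's lemma, every consistent set
extends to a maximal consistent set (MCS).

The axioms $\ax{Sub}$ are the ones missing from the static calculus of
\cite{ALR}. They correspond to \textsf{SUBP} and \textsf{SUBK} of Wang and
Seligman \cite{WS}. The dynamic part of \cite{ALR} was amended in
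\cite{Err}, so we verify the reduction axioms directly. The completeness
proof will not use $\ax{PS}$, $\ax{BF}$, $\ax{KNI}$ or $\ax{R5}$.

\section{Completeness and Decidability by Grounding}\label{sec:proof}

After checking soundness, we reduce every formula to a basic one and build
a model from ground formulas.

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
$\TK$ is closed under product update with each $\Delta^d$ and
$\Delta^\ell$, and every theorem of $\Fn$ is valid.
\end{proposition}

\begin{proof}
Every world satisfies exactly one precondition, so the update has worlds.
Names and neighbors at $(w,e)$ are those at $w$, and $(w,e)\sim'_a(v,f)$
implies $w\sim_a v$. Hence (M1)--(M4) are inherited. For $\Delta^d$, the
relation $\sim'_a$ is a copy of $\sim_a$. For $\Delta^\ell$, we have
$(w,e)\sim'_a(v,f)$ iff $w\sim_a v$ and $e,f$ agree on $G_c$ for each $c$
that names a neighbor of $a$ at $w$. By (M2) and (M4), this set of names is
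the same throughout the $\sim_a$-class of $w$. So $\sim'_a$ is an
equivalence relation. This proves closure, and with it that $\ax{RE}$
preserves validity.

The usual induction shows that truth depends only on the values of free
variables, and that $M,w\vDash_g\varphi(x\mapsto y)$ iff
$M,w\vDash_{g[x\mapsto g(y)]}\varphi$. (At $[\Delta,e]$, the hypothesis for
the conditions makes the two updated models equal.) With this, the
$\mathsf{S5}$ group is immediate from the truth clauses. The four network
axioms follow from (M1)--(M4), respectively.

Both sides of each reduction axiom are true where $\pre(e)$ fails. Where it
holds, the axiom is the truth clause at $(w,e)$ with the definition of the
update inserted. For $\ax{R1}$, use that each agent has exactly one name.
For $\ax{R4}$, use that $t$ denotes the same agent $a$ at $w$ and at
$(w,e)$. As $Q(e,f)$ is a Boolean combination of atoms,
$Q(e,f)(x^\star\mapsto t)$ holds at $w$ just when $Q(e,f)$ holds there of
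$a$. \qed
\end{proof}

\subsection{Eliminating Quantifiers and Action Modalities}

We first record what the axioms say about names. By $\ax{UG}$ and
$\exists y(y\doteq b)$, a naming assumption can be discharged:
\begin{equation}\label{eq:dis}
\text{if }\vdash y\doteq b\to\chi\text{ and $y$ is not free in $\chi$, then }
\vdash\chi.
\end{equation}
By $\ax{Sub}$, the body of $\ax{Named}_n$ implies
$\forall y\bigvee_c y\doteq c$. Neither this sentence nor
$c_i\not\doteq c_j$ mentions $x_1,\dots,x_n$, so
\begin{equation}\label{eq:names}
\vdash\textstyle\bigvee_c x\doteq c,\qquad\text{and}\qquad
\vdash b\not\doteq c\ \text{ for distinct }b,c.
\end{equation}
Finally, for every term $t$,
\begin{equation}\label{eq:rig}
\vdash x\doteq c\to K_t(x\doteq c).
\end{equation}
If $t$ is a variable, instantiate $\ax{Rig}_n$ and use the symmetry of
$\doteq$, which follows from $\ax{Id}$ and $\ax{Sub}$. If $t$ is a constant
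$b$, take a variable $y$ other than $x$. The variable case and $\ax{Sub}$
give $\vdash y\doteq b\to(x\doteq c\to K_b(x\doteq c))$, and (\ref{eq:dis})
applies.

\begin{lemma}\label{lem:names}
For every basic formula $\beta$:
\begin{enumerate}
\item[(a)] $\vdash x\doteq c\to(\beta\leftrightarrow\beta(x\mapsto c))$;
\item[(b)] $\vdash\forall x\beta\leftrightarrow\bigwedge_c\beta(x\mapsto c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on $\beta$. Atoms are covered by $\ax{Sub}$, and the
Boolean cases are propositional. Let $\beta=K_t\delta$ and put
$\delta'=\delta(x\mapsto c)$. The induction hypothesis, $\ax{Nec}$ and
$\ax{K}$ give
$\vdash K_t(x\doteq c)\to(K_t\delta\leftrightarrow K_t\delta')$. By
(\ref{eq:rig}), the antecedent may be replaced by $x\doteq c$. If $t$ is
$x$, then $\ax{Sub}$ also turns $K_x\delta'$ into $K_c\delta'$.

(b) By $\ax{UE}$ and (a),
$\vdash x\doteq c\to(\forall x\beta\to\beta(x\mapsto c))$. Now apply
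(\ref{eq:dis}). Conversely, (a) and (\ref{eq:names}) give
$\vdash\bigwedge_c\beta(x\mapsto c)\to\beta$. Now apply $\ax{UG}$. \qed
\end{proof}

In particular, by generalization and (b), a basic theorem remains a theorem
when a variable is replaced by a constant. So the ground instances of
$\ax{T}$, $\ax{4}$, $\ax{5}$, $\ax{Neigh}$ and $\ax{KnowNeigh}$ are
theorems.

\begin{lemma}\label{lem:basic}
Every $\varphi\in\mathcal{L}$ is provably equivalent to a basic formula.
This formula can be computed if the action models in $\varphi$ are
effectively given.
\end{lemma}

\begin{proof}
Use induction on $\varphi$, noting that every operator respects provable
equivalence (for $[\Delta,e]$, by $\ax{RE}$). Atoms are basic, and basic
formulas are closed under $\neg$, $\wedge$ and $K_t$. For $\forall x\psi$,
replace $\psi$ by a basic equivalent and apply Lemma~\ref{lem:names}(b).

For $[\Delta,e]\psi$, again replace $\psi$ by a basic equivalent $\beta$.
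Axioms $\ax{R2}$--$\ax{R4}$ move the modalities of $\Delta$ to ever smaller
subformulas of $\beta$, and $\ax{R1}$ removes them at the atoms. The result
is built by $\neg$, $\wedge$ and operators $K_t$ from atoms and conditions
of $\Delta$. These conditions have basic equivalents by the induction
hypothesis. Each step is effective. \qed
\end{proof}

\subsection{Models from Ground Formulas}\label{sec:model}

\begin{definition}
A set $S$ of ground formulas is \textbf{closed} if it is closed under
subformulas and contains $K_bN(b,c)$ for all $b,c\in\Con$. For closed $S$,
let $M_S=(\Con,W,\sim,I)$, where
\begin{itemize}
\item $W=\{\Gamma\cap S:\Gamma\text{ is an MCS}\}$;
\item $w\sim_c v$ iff $w$ and $v$ contain the same formulas of the form
$K_c\gamma$;
\item $I(c,w)=c$, $I(P,w)=\{c:P(c)\in w\}$ and
$I(N,w)=\{(b,c):N(b,c)\in w\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:truth}
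Let $S$ be closed. Then $M_S\in\TK$, and for all $\gamma\in S$ and
$w\in W$, we have $M_S,w\vDash\gamma$ iff $\gamma\in w$.
\end{lemma}

\begin{proof}
As $\TK$ is non-empty, $\Fn$ is consistent by Prop.~\ref{prop:sound}, so
$W\neq\emptyset$. Each $\sim_c$ is an equivalence relation, and (M1) and
(M2) hold by definition. The ground instances of $\ax{Neigh}$ give (M3).
Those of $\ax{KnowNeigh}$ show that $N(b,c)\in w$ iff $K_bN(b,c)\in w$,
which gives (M4).

The second claim is proved by induction. For equations, use $\ax{Id}$ and
(\ref{eq:names}). The other atoms and the Boolean cases are immediate.
Consider $K_c\gamma\in S$ and $w=\Gamma\cap S$. If $K_c\gamma\in w$, then
every $v\sim_c w$ contains $K_c\gamma$, and so contains $\gamma$ by
$\ax{T}$.

Suppose instead that $K_c\gamma\notin w$. Let $X$ consist of the ground
formulas in $\Gamma$ of the form $K_c\delta$ or $\neg K_c\delta$. If
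$X\cup\{\neg\gamma\}$ were inconsistent, then $\vdash\xi\to\gamma$ for a
conjunction $\xi$ of members of $X$, and hence
$\vdash K_c\xi\to K_c\gamma$. But $\vdash\xi\to K_c\xi$ by $\ax{4}$ and
$\ax{5}$, so $K_c\gamma$ would be in $\Gamma$. Thus $X\cup\{\neg\gamma\}$
extends to an MCS $\Gamma'$, and $v=\Gamma'\cap S$ satisfies $v\sim_c w$
and $\gamma\notin v$. In both cases, the induction hypothesis for $\gamma$
finishes the argument. \qed
\end{proof}

Two choices of $S$ now give the theorem.

\begin{theorem}\label{thm:main}
For every $n\geq1$, the logic $\Fn$ of Def.~\ref{def:logic} is sound and
strongly complete for $\TK$: for all
$\Gamma\cup\{\varphi\}\subseteq\mathcal{L}$,
\[
\Gamma\vdash\varphi\quad\text{iff}\quad\Gamma\vDash\varphi.
\]
With action models effectively given, $\Fn$ is also decidable.
\end{theorem}

\begin{proof}
Soundness follows from Prop.~\ref{prop:sound}.

\emph{Strong completeness.} If $\Gamma\nvdash\varphi$, extend
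$\Gamma\cup\{\neg\varphi\}$ to an MCS $\Theta$. Let $S$ be the set of all
ground formulas, and let $w=\Theta\cap S$. By (\ref{eq:names}), we can
choose for each variable $x$ a constant $g(x)$ with
$x\doteq g(x)\in\Theta$. Then $g$ is a valuation over $M_S$.

Take any $\psi\in\Theta$, with basic equivalent $\beta$ from
Lemma~\ref{lem:basic}. Let $\beta^g$ be the ground formula obtained by
replacing each variable $x$ in $\beta$ by $g(x)$. By
Lemma~\ref{lem:names}(a), $\beta^g\in w$, so $M_S,w\vDash\beta^g$ by
Lemma~\ref{lem:truth}. Each constant denotes itself at every world, so
$M_S,w\vDash_g\beta$. By soundness, $M_S,w\vDash_g\psi$. Thus all of
$\Theta$ holds at $(M_S,w,g)$, and $\Gamma\nvDash\varphi$.

\emph{Decidability.} Given $\varphi$, compute a basic equivalent, take its
universal closure, and remove the quantifiers by
Lemma~\ref{lem:names}(b). This yields a ground $\gamma$ such that
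$\vdash\varphi$ iff $\vdash\gamma$. Let $S$ be the least closed set
containing $\gamma$; it is finite. If $\vdash\gamma$, then $\gamma$ is
valid. If $\nvdash\gamma$, then some MCS omits $\gamma$, so $\gamma$ fails
somewhere in $M_S$ by Lemma~\ref{lem:truth}. Hence $\vdash\gamma$ iff
$\gamma$ holds throughout all models in $\TK$ with at most $2^{|S|}$
worlds. Only the predicates in $\gamma$ matter, so this is a finite check.
\qed
\end{proof}

\subsection{The Substitution Axioms Are Needed}

The following observation is not part of the proof, but explains our
reading of ``term-modal $\mathsf{S5}$''. The idea of giving constants a
non-standard interpretation is Sawasaki's \cite{Saw}. He applies it to
constants in atoms, and we apply it to constants in modal indices.

\begin{proposition}
For every $n\geq1$, the system obtained by deleting $\ax{Sub}$ from
Def.~\ref{def:logic} does not prove the valid formula
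$x\doteq c\to(K_xP(c)\leftrightarrow K_cP(c))$.
\end{proposition}

\begin{proof}
Keep the class $\TK$, but let $K_b\varphi$ mean $\varphi$ whenever $b$ is a
constant. Leave all other clauses alone. The proof of
Prop.~\ref{prop:sound} goes through for everything except $\ax{Sub}$.
Indeed, closure under updates does not depend on how $K_b$ is evaluated,
$\ax{UE}$ and $\ax{PS}$ substitute only variables, and $\ax{T}$, $\ax{4}$,
$\ax{5}$ and the network axioms display only variable indices. For a
constant index, $\ax{K}$, $\ax{Nec}$, $\ax{BF}$ and $\ax{KNI}$ become
trivial. So does $\ax{R4}$: the preconditions are mutually exclusive and
$Q(e,e)=\top$, so both sides amount to $[\Delta,e]\varphi$.

Now let $g(x)$ be the agent named $c$, and take a world satisfying $P(c)$
that this agent cannot distinguish from one satisfying $\neg P(c)$. There
$x\doteq c$ and $K_cP(c)$ are true, while $K_xP(c)$ is false. \qed
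\end{proof}

\section{Final Remarks}\label{sec:final}

The first-order content of the completeness proof lies in
Lemma~\ref{lem:names}; the rest is rewriting and propositional
$\mathsf{S5}$. The model $M_S$ has globally rigid names, so
Theorem~\ref{thm:main} also holds if images of $\mathsf{KDL}$ models are
required to have them. Two further variants need only small changes.

First, some reduction systems treat nested modalities by action
necessitation and a composition axiom instead of $\ax{RE}$
(cf.~\cite{WC}). For action models without free variables, such a system
derives $\ax{RE}$, provided it has $\ax{R1}$--$\ax{R5}$ for the composites
too. Indeed, $\neg\pre(e)\to[\Delta,e]\psi$ is provable by induction on
$\psi$, since the precondition of a composite event implies that of its
first component. And from $\neg(\varphi\wedge\neg\psi)$, necessitation,
$\ax{R2}$ and $\ax{R3}$ yield
$\pre(e)\to([\Delta,e]\varphi\to[\Delta,e]\psi)$.

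Second, like the axioms of \cite{LR}, we have put no constraint on the
feature predicates. If each agent must have exactly one of the finitely
many values of each feature, add the universal sentences saying so.
Soundness persists provided the postconditions of each $\Delta^d$ preserve
this constraint. In Sec.~\ref{sec:model}, let $S$ contain all ground atoms
of every feature it mentions, and give the remaining features a fixed value
in $M_S$.

The argument does depend on having finitely many agents with weakly rigid
names. It says nothing about $\mathsf{DTML}$ with unbounded domains or with
uncertainty about who is who.

\end{document}
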